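# Noise- and dimension-independent sampling for semilinear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomize-then-optimize (RTO) generates independent proposals and corrects them by a Metropolis or importance step. Experiments suggest that the correction can remain cheap as the mesh is refined and the noise is reduced. We construct a sampler of this type for which both properties can be proved. It applies to semilinear forward models whose nonlinear part has a Hilbert–Schmidt derivative. The nonlinearity may be large and merely Lipschitz, and the prior may be any log-concave distribution. The proposal is the posterior of a *linear* problem with shifted data and inflated noise, and the shift is found from a cold start by a contraction. For data drawn from the model, the number of nonlinear solves per sample is bounded independently of the parameter dimension, the data dimension, the noise level and the prior. For arbitrary data, a computable residual bounds the effective sample size from below. No derivative-free method can avoid dependence on the Hilbert–Schmidt norm. Applications include semilinear elliptic and reaction–diffusion equations in up to three dimensions and, by a separate construction, recovery of a Schrödinger potential.

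## 1. Introduction

In a Bayesian inverse problem governed by a partial differential equation, each evaluation of the likelihood requires a solve of the equation. Two limits tend to increase the number of solves per posterior sample. Refining the mesh increases the dimension. Reducing the noise concentrates the posterior, and with spatially resolved data it does so in a growing number of directions.

Most available guarantees treat one limit at a time. Function space MCMC [13, 15] and exact samplers for tilted Gaussians [24] have dimension-free costs, but their bounds deteriorate as the likelihood sharpens. Laplace-based importance sampling is robust to small noise in fixed dimension [23]. Error bounds for the Laplace approximation [17] require higher derivatives of the forward model.

Both limits are treated by Nickl and Wang [22] and by Bohr and Nickl [9]. For smooth forward models and sufficiently regular Gaussian priors, they obtain costs polynomial in the dimension and the sample size. Their chains start near the truth, which requires a separate estimator [18, 22, 25]. Cold starts can be exponentially slow [4].

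Optimization-based sampling suggests that much more is possible. Bardsley, Cui, Marzouk and Wang [5] showed that RTO [6] is well defined on function space, for Gaussian priors and finitely many data, when a certain nonlinear map is invertible. In their experiments the acceptance rate was nearly constant in both the dimension and the noise level. Their theorem gives positivity of the acceptance probability, with no uniform bound.

This paper proves such a bound for a modification of RTO. We consider models in which the observed state satisfies a semilinear equation. We show that the posterior is a reweighting of the posterior of a linear problem, with weights controlled uniformly over all meshes, all noise levels and all log-concave priors. These priors include Gaussian, Besov and total variation priors, with or without convex constraints. We assume neither that the nonlinearity is small or differentiable, nor that the RTO map is invertible, nor that the parameter is identifiable. The sampler evaluates no derivatives or determinants, and its proposals can be generated in parallel.

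Treating a model discrepancy as shifted and inflated noise is the approximation error approach of Kaipio and Somersalo [19], which Calvetti et al. [11] made iterative. The stabilizing effect of inflation is familiar from filtering and nudging [2, 10]. Koers, Szabó and van der Vaart [20] also reduce nonlinear problems to linear ones, by placing the prior on a transformed unknown. Our use of logarithmic Sobolev inequalities to compare posteriors follows [26]. What we add is that one shift and a fixed low-rank inflation give uniformly controlled weights for the original posterior.

Section 2 describes the models, and Section 3 constructs the sampler. Section 4 proves the main result (Theorem 4.2), a certificate valid for every data set (Theorem 4.3), and a lower bound. Sections 5 and 6 treat elliptic and parabolic equations.

## 2. Background

### 2.1. Target distribution

We observe
$$y=F(u)+\sigma e,\qquad e\sim \mathrm N(0,I_m).$$
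The prior $\mu$ of $u\in\mathbb R^n$ has a log-concave density, which may vanish outside a convex set. The posterior is
$$\pi^y(du)\propto\exp\big(-|y-F(u)|^2/2\sigma^2\big)\,\mu(du).$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. For a random vector, $\|X\|_t=(\mathbb E|X|^t)^{1/t}$.

**Assumption 2.1 (Semilinear model).** There are matrices $A\in\mathbb R^{m\times n}$ and $K\in\mathbb R^{m\times k}$, a $1$-Lipschitz map $g:\mathbb R^m\to\mathbb R^k$, and a constant $L\ge1$ such that, for all $u,u'$,

1. $F(u)=Au+Kg(F(u))$;
2. $|F(u)-F(u')|\le L|Au-Au'|$.

The first condition is the integral form of a semilinear equation. It resembles the tangential cone condition [16], with an operator of arbitrary size in place of a small constant. The second is well-posedness of the forward problem.

Let $V$ be the range of $A$ and put $w=Au$. By the second condition,
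$$F(u)=w+R(w),\qquad R(w)=Kg(F(u)),$$
where $R:V\to\mathbb R^m$ is well defined and $L\|K\|$-Lipschitz. Define
$$D=\operatorname*{ess\,sup}_{w\in V}\|\nabla R(w)\|_{\rm HS},\qquad r=\#\{\text{singular values of }K\text{ larger than }1/4\}.$$
Then
$$D\le L\|K\|_{\rm HS},\qquad r\le16\|K\|_{\rm HS}^2. \tag{2.1}$$

Replacing $(y,F,A,g)$ by $(y/\sigma,\,F/\sigma,\,A/\sigma,\,g(\sigma\,\cdot)/\sigma)$ preserves Assumption 2.1 and leaves $K,L,D,r$ unchanged. We therefore take $\sigma=1$ through Section 4. In these sections, $C$ denotes constants depending only on upper bounds for $L$ and $\|K\|$.

### 2.2. Linear proposals

Let $K_r$ be the rank-$r$ truncated SVD of $K$, and set
$$S=4K_r,\qquad \Sigma=I+SS^\top,\qquad |x|_\Sigma=|\Sigma^{-1/2}x|,\qquad \beta=1+16\|K\|^2 .$$
The matrix $I-\Sigma^{-1}$ has rank $r$, and $I\preceq\Sigma\preceq\beta I$. Inspecting singular values gives
$$|Kx|_\Sigma\le\tfrac14|x|,\qquad |(I-\Sigma^{-1})x|\le2|K^\top x|,\qquad |K^\top\Sigma^{-1}x|\le|K^\top x|. \tag{2.2}$$

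Our proposals are posteriors of the linear model $A$ with noise covariance $\Sigma$:
$$q_z(du)\propto\exp\big(-\tfrac12|z-Au|_\Sigma^2\big)\,\mu(du).$$
For a Gaussian prior, RTO samples $q_z$ exactly by one perturbed linear least-squares solve [6]. In general $q_z$ is log-concave, so standard polynomial-time samplers apply [21]. We assume exact draws; total variation errors in approximate draws simply add.

We also write $q_z$ and $\pi^y$ for the induced laws of $w=Au$.

**Lemma 2.2.** *The following hold for all $z,z'$.*

1. *For probability measures $\nu$ on $V$ with positive, locally Lipschitz density relative to $q_z$,*
$$\mathrm{KL}(\nu\|q_z)\le\frac\beta2\int\Big|\nabla\log\frac{d\nu}{dq_z}\Big|^2d\nu.$$
2. *If $\phi:V\to\mathbb R^m$ is Lipschitz, $w\sim q_z$ and $t\ge1$, then*
$$\|\phi(w)-\mathbb E\phi(w)\|_t\le C\big(\operatorname{ess\,sup}\|\nabla\phi\|_{\rm HS}+\sqrt t\,\operatorname{Lip}\phi\big).$$
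3. *If $\psi$ is $q_z$-integrable and $\phi(w')\le\psi(w)+\frac12|w'-w|_\Sigma^2$ on $V\times V$, then $\int e^\phi dq_z\le\exp\int\psi\,dq_z$.*
4. *There is a coupling of $w\sim q_z$ and $w'\sim q_{z'}$ with $|w-w'|_\Sigma\le|z-z'|_\Sigma$ almost surely.*

*Proof.* By Prékopa's theorem, the density of $q_z$ on $V$ is proportional to $\exp(-U(w)-\frac12|w-z|_\Sigma^2)$ with $U$ convex. Thus $q_z$ is $1$-strongly log-concave for $|\cdot|_\Sigma$ and $\beta^{-1}$-strongly log-concave for $|\cdot|$.

Part 1 is the logarithmic Sobolev inequality for such measures [8]. It implies the Poincaré inequality and Gaussian concentration [3]. These bound, respectively, the mean and the fluctuations of $|\phi-\mathbb E\phi|$, which gives part 2. Part 3 is the dual form of Talagrand's transport inequality [7, 8].

For part 4, first let $U$ be smooth. Run the two Langevin diffusions in the inner product of $|\cdot|_\Sigma$, with the same initial point and the same Brownian motion. Convexity gives
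$$\frac d{dt}|X_t-X_t'|_\Sigma\le-|X_t-X_t'|_\Sigma+|z-z'|_\Sigma.$$
Take a weak limit as $t\to\infty$. For general $U$, approximate by smooth convex functions and take a weak limit of the couplings. ∎

## 3. A scalable sampler

### 3.1. The algorithm

If the value of $R(w)$ at the true parameter were known, subtracting it from $y$ would give linear data. The algorithm estimates this value by a shift $s$ and proposes from $q_{y-s}$. The logarithmic weight and the normalized weight are
$$\varphi(w)=\tfrac12|y-s-w|_\Sigma^2-\tfrac12|y-w-R(w)|^2,\qquad \omega=\frac{d\pi^y}{dq_{y-s}}=\frac{e^\varphi}{\int e^\varphi dq_{y-s}} .$$

**Algorithm 1.**

1. Set $s_0=Kg(y)$ and $J=\lceil\log_2(m+1)\rceil$.
2. For $j=0,\dots,J-1$, draw $u_j\sim q_{y-s_j}$ and set
$$p_j=y-\Sigma^{-1}(y-s_j-Au_j),\qquad s_{j+1}=Kg(p_j). \tag{3.1}$$
3. Set $s=s_J$. In parallel, draw independent $u^{(0)},\dots,u^{(N)}\sim q_{y-s}$ and evaluate their logarithmic weights.
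4. Start at $u^{(0)}$. For $i=1,\dots,N$, move to $u^{(i)}$ with probability $\min\{1,\omega(u^{(i)})/\omega(\text{current state})\}$. Return the final state $\hat u$.

Steps 1 and 2 require no nonlinear solve and are performed once per data set. Step 3 requires $N+1$ nonlinear solves. Applying $\Sigma^{-1}$ costs $O(m(r+1))$ operations.

**Remark 3.1.** The shift cannot be read off from the posterior mode. Take $F(u)=u+|u_{2:n}|\,\mathbf e_1$, with a standard normal prior on $u_{2:n}$ and a very wide prior on $u_1$. For typical data, $|u_{2:n}|$ is about $\sqrt{n/2}$ at the mode and about $\sqrt n$ under the posterior. The mode therefore misplaces $u_1$ by order $\sqrt n$ standard deviations, although $D=r=1$.

### 3.2. Accuracy of the shift

Inflation makes (3.1) a contraction, however large $K$ is. Start one step from each of two shifts $s,s'$, and couple the draws by Lemma 2.2(4). Then
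$$|p-p'|=|\Sigma^{-1}(s-s'+w-w')|\le2|s-s'|_\Sigma,$$
and (2.2) gives
$$|Kg(p)-Kg(p')|_\Sigma\le\tfrac12|s-s'|_\Sigma. \tag{3.2}$$

Call a random vector $X$ *admissible* if
$$\|X\|_t\le C(\sqrt r+D+\sqrt t)\qquad\text{for all }t\ge1 .$$
A centered Gaussian vector is admissible if its covariance has norm at most $C$ and trace at most $C(r+D^2)$.

**Proposition 3.2.** *Let $u\sim\mu$, $w=Au$ and $y=F(u)+e$. Then $s_J-R(w)$ is admissible.*

*Proof.* Let $\theta$ be an independent standard Gaussian vector, and define
$$s^*=R(w)-S\theta,\qquad z^*=y-s^*=w+S\theta+e.$$
Since $S\theta+e\sim\mathrm N(0,\Sigma)$ is independent of $w$, the law of $w$ given $z^*$ is exactly $q_{z^*}$.

We first show that one step started from $s^*$ moves by an admissible amount. Given $(u,e,\theta)$, draw $w^*\sim q_{z^*}$. Then $w$ and $w^*$ are independent and identically distributed given $z^*$. This has two consequences:

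- $\xi^*:=z^*-w^*$ has law $\mathrm N(0,\Sigma)$;
- $R(w^*)-R(w)$ is admissible, by Lemma 2.2(2).

Hence $R(w^*)-s^*$ and $(I-\Sigma^{-1})\xi^*$ are admissible. The state produced by (3.1) is $p^*=y-\Sigma^{-1}\xi^*$, and
$$p^*-\big(w^*+R(w^*)\big)=(I-\Sigma^{-1})\xi^*-\big(R(w^*)-s^*\big).$$
Assumption 2.1 gives $R(w^*)=Kg(w^*+R(w^*))$. Therefore
$$\eta:=|Kg(p^*)-s^*|_\Sigma\le\tfrac14|(I-\Sigma^{-1})\xi^*|+\tfrac54|R(w^*)-s^*|$$
is admissible.

At step $j$, conditionally on $(u,e,\theta)$ and the past, couple $Au_j$ with such a draw $w_j^*$. This does not change the law of the algorithm. By (3.2),
$$|s_{j+1}-s^*|_\Sigma\le\tfrac12|s_j-s^*|_\Sigma+\eta_j,$$
where each $\eta_j$ has the law of $\eta$. Also $|s_0-s^*|_\Sigma\le\frac14|e|+|S\theta|$. Minkowski's inequality yields
$$\|s_J-s^*\|_t\le\sqrt\beta\,\big(2^{-J}\|e\|_t+\|S\theta\|_t+2\|\eta\|_t\big).$$
Since $2^{-J}\|e\|_t\le C\sqrt t$, both $s_J-s^*$ and $s_J-R(w)$ are admissible. ∎

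## 4. Uniform bounds on the weights

### 4.1. Data drawn from the model

We use a variant of the exponential integrability estimates of [7]. The gradient is integrated against the target, so after averaging over the data it is evaluated at the true parameter.

**Lemma 4.1.** *For every $y$, $s$ and $0<\varepsilon\le1$,*
$$\int\omega^{1+\varepsilon}dq_{y-s}\le\int\exp\big(2\beta\varepsilon|\nabla\varphi|^2\big)\,d\pi^y .$$

*Proof.* Write $q=q_{y-s}$ and $\pi=\pi^y$, and assume that the right side is finite. Let $h=\min(\omega,M)^\varepsilon$ and $d\nu=h\,d\pi/\int h\,d\pi$. Since $h$ is bounded, $\mathrm{KL}(\nu\|\pi)$ is finite. Since $|\nabla\log(d\nu/dq)|\le2|\nabla\varphi|$, Lemma 2.2(1) gives
$$\int\log\omega\,d\nu=\mathrm{KL}(\nu\|q)-\mathrm{KL}(\nu\|\pi)\le2\beta\int|\nabla\varphi|^2d\nu .$$
Consequently,
$$\log\int h\,d\pi=\int\log h\,d\nu-\mathrm{KL}(\nu\|\pi)\le\int2\beta\varepsilon|\nabla\varphi|^2d\nu-\mathrm{KL}(\nu\|\pi).$$
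By the Gibbs variational inequality, this is at most $\log\int e^{2\beta\varepsilon|\nabla\varphi|^2}d\pi$. Let $M\to\infty$. ∎

**Theorem 4.2.** *Let Assumption 2.1 hold. There is $\varepsilon\in(0,1]$, depending only on $L$ and $\|K\|$, with the following property. For all $n$, $m$, $\sigma$ and every log-concave prior $\mu$, if $u\sim\mu$ and $y=F(u)+\sigma e$, then Algorithm 1 satisfies*
$$\mathbb E\int\omega^{1+\varepsilon}dq_{y-s}\le2e^{r+D^2} \tag{4.1}$$
*and*
$$\mathbb E\,\big\|\operatorname{Law}(\hat u\mid y)-\pi^y\big\|_{\rm TV}\le4e^{r+D^2}N^{-\varepsilon/2}+e^{-\sqrt N/2}. \tag{4.2}$$
*In particular, $N=\lceil(8e^{r+D^2}/\delta)^{2/\varepsilon}\rceil$ gives error at most $\delta\in(0,1)$.*

*Proof.* The shift is computed from $y$ and independent randomness. Thus the law of $u$ given $(y,s)$ is $\pi^y$, and Lemma 4.1 bounds the left side of (4.1) by
$$\mathbb E\exp\big(2\beta\varepsilon|\nabla\varphi(w)|^2\big),\qquad w=Au .$$
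Almost surely $R$ is differentiable at $w$. Let $\Pi_V$ be the orthogonal projector onto $V$. Since $y-w-R(w)=e$,
$$\nabla\varphi(w)=\Pi_V\big[(I-\Sigma^{-1})e-\Sigma^{-1}(R(w)-s)\big]+\nabla R(w)^\top e .$$
The vector $(I-\Sigma^{-1})e$ is admissible, and so is $R(w)-s$ by Proposition 3.2. Given $w$, the last term is centered Gaussian, with covariance of trace at most $D^2$ and norm at most $L^2\|K\|^2$. Hence $\nabla\varphi(w)$ is admissible, with some constant $C_1$.

Put $Z=|\nabla\varphi(w)|/C_1$. For integers $j\ge1$,
$$\mathbb EZ^{2j}\le\big(3(r+D^2)+6j\big)^j\le\big(6(r+D^2)\big)^j+(12j)^j.$$
Using $j!\ge(j/\mathrm e)^j$, we obtain
$$\mathbb E\exp(Z^2/72)\le e^{(r+D^2)/12}+\sum_{j\ge1}(\mathrm e/6)^j\le2e^{r+D^2}.$$
This proves (4.1) with $\varepsilon=\min\{1,(144\beta C_1^2)^{-1}\}$.

For (4.2) we use the common-proposal coupling, as in [14]. Fix $(y,s)$, write $q=q_{y-s}$, and let $a=\pi^y(\omega>\sqrt N)$. Then $q(\omega>\sqrt N)\le a$. Run a second chain, started from $\pi^y$, with the same proposals and uniform variables. Except with probability $2a$, both initial weights are at most $\sqrt N$.

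Consider the chain with the larger initial weight. Until it first accepts, the other chain cannot acquire a larger weight. When it does accept, the other chain accepts too, and they agree thereafter. If $a\le1/2$, its acceptance probability at each step until then is at least
$$\int\min\{1,\omega/\sqrt N\}\,dq\ge\frac{1-a}{\sqrt N}\ge\frac1{2\sqrt N}.$$
The total variation error is therefore at most $2a+e^{-\sqrt N/2}$. This bound is trivial if $a>1/2$. Finally, $\mathbb Ea\le2e^{r+D^2}N^{-\varepsilon/2}$ by (4.1) and Markov's inequality. ∎

### 4.2. Arbitrary data

In importance sampling, the effective sample size per proposal converges to $1/\int\omega^2dq$ [1]. Its empirical value can mislead, because the proposals may have missed a mode. The next bound excludes that possibility using residuals evaluated under the proposal alone.

**Theorem 4.3.** *Under Assumption 2.1, for every $y$ and every $s$,*
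$$\int\omega^2dq_{y-s}\le e^{55\rho^2},\qquad \rho^2:=\int\Big(|K^\top(y-F(u))|^2+|R(Au)-s|^2\Big)\,q_{y-s}(du). \tag{4.3}$$
*If $y$ is drawn from the model and $s$ is produced by Algorithm 1, then $\mathbb E\rho^2\le C(1+\|K\|_{\rm HS}^2)$.*

*Proof.* Fix $w=Au$ and $w'=Au'$, and write
$$b=y-F(u),\quad \Delta=R(w)-s,\quad h=w'-w,\quad x=F(u')-F(u).$$
By Assumption 2.1, $h=x-K\gamma$ with $|\gamma|\le|x|$. Hence $|h|_\Sigma\le\frac54|x|$. Expanding the squares and using $y-s-w=b+\Delta$ gives
$$\varphi(w')-\varphi(w)=\tfrac12|h|_\Sigma^2-\tfrac12|x|^2+\langle(I-\Sigma^{-1})b,x\rangle+\langle K^\top\Sigma^{-1}b,\gamma\rangle-\langle\Sigma^{-1}\Delta,h\rangle .$$
By (2.2), the last three terms sum to at most $a(w)|x|$, where $a(w)=3|K^\top b|+\frac54|\Delta|$. Now
$$a(w)|x|\le\tfrac1{10}|x|^2+\tfrac52a(w)^2,\qquad \tfrac25|x|^2\ge\tfrac14|h|_\Sigma^2.$$
It follows that
$$2\varphi(w')\le2\varphi(w)+5a(w)^2+\tfrac12|w'-w|_\Sigma^2 .$$
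With $q=q_{y-s}$, Lemma 2.2(3) and Jensen's inequality yield
$$\int e^{2\varphi}dq\le\exp\int(2\varphi+5a^2)\,dq\le\Big(\int e^\varphi dq\Big)^2\exp\int5a^2dq.$$
Since $a^2\le11(|K^\top b|^2+|\Delta|^2)$, this proves (4.3).

For the second claim, use the notation of Proposition 3.2. Couple $w'\sim q_{y-s}$ with $w^*$ by Lemma 2.2(4). The vectors $s-s^*$, $w'-w^*$ and $R(w^*)-s^*$ are admissible, and hence so is $R(w')-s$. Moreover,
$$y-w'-R(w')=\xi^*+(s^*-s)+(w^*-w')-(R(w')-s),$$
and $\mathbb E|K^\top\xi^*|^2\le\beta\|K\|_{\rm HS}^2$. The claim follows from (2.1). ∎

The square root of the integrand defining $\rho^2$ is $C$-Lipschitz in $w$. By Lemma 2.2(2), $\rho$ can therefore be estimated to a fixed accuracy from a number of proposals independent of $n$, $m$, $\sigma$ and $\mu$.

### 4.3. Dependence on the Hilbert–Schmidt norm

Let $K_0\in\mathbb R^{n\times n}$ satisfy $\|K_0\|\le1/4$. For an orthogonal matrix $O$, consider
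$$F(u)=(K_0Ou,\;u),\qquad \mu=\mathrm N(0,I_n).$$
Assumption 2.1 holds with $Au=(0,u)$, $K\gamma=(K_0\gamma,0)$ and $g(p_1,p_2)=Op_2$. Here $L=2$, $r=0$ and $D=\|K_0\|_{\rm HS}$.

**Proposition 4.4.** *Suppose that a randomized algorithm knows $A$, $K$, $\mu$ and $y$, and makes at most $Q$ evaluations of $F$ or $g$. If its total variation error, averaged over $y$, is at most $1/2$ for every $O$, then $Q\ge D^2/512-2$.*

*Proof.* We use a standard rotational invariance argument; see, for example, [12]. Suppose that $Q+2<D^2/512$. Then $D^2>1024$ and $Q+2<n/512$.

Choose $O$ from Haar measure, and write $y=(y_1,y_2)$ and $e=(e_1,e_2)$. The vector $\zeta=u-y_2/2\sim\mathrm N(0,I/2)$ is independent of $y_2$. Thus
$$\eta:=y_1-K_0Oy_2/2=K_0O\zeta+e_1$$
has law $\mathrm N(0,I+K_0K_0^\top/2)$ and is independent of $(O,y_2)$. Put $a=O^\top K_0^\top\eta$. Say that an output $\hat u$ passes if $x=\hat u-y_2/2$ satisfies
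$$|x|^2\le4n,\qquad \langle a,x\rangle\ge D^2/4.$$
The variable $\langle a,\zeta\rangle$ has mean $D^2/2$ and variance at most $D^2$. An exact posterior sample therefore passes with probability at least $7/8-16/D^2>3/4$.

Apply Gram–Schmidt, in order, to $y_2$, the $Q$ vectors on which the algorithm evaluates $O$, and $x$. This gives orthonormal vectors $b_1,\dots,b_{Q+2}$, completed by a fixed rule in case of dependence. Condition on $\eta$, $y_2$, the random seed and $Ob_1,\dots,Ob_{j-1}$. Then $b_j$ is determined, and the law of $O$ is invariant under right multiplication by orthogonal maps fixing $b_1,\dots,b_{j-1}$. Hence
$$\mathbb E\langle a,b_j\rangle^2\le\frac{\mathbb E|a|^2}{n-j+1}\le\frac{2D^2}n.$$
Passing requires $\sum_j\langle a,b_j\rangle^2\ge D^4/(64n)$. By Markov's inequality, this has probability at most $128(Q+2)/D^2<1/4$. The average error thus exceeds $1/2$, a contradiction. ∎

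## 5. Example 1: elliptic PDEs

In both examples, $\Lambda$ is a symmetric matrix with eigenvalues
$$\lambda_i\ge c_0\,i^{2/d}. \tag{5.1}$$
This holds uniformly for conforming Galerkin discretizations of the Dirichlet Laplacian on a bounded domain in $\mathbb R^d$, and for standard finite differences on a cube. Coordinates are orthonormal in the discrete $L^2$ inner product, so $\sigma$ is the level of white noise. Constants may now depend on the fixed problem data, but never on the discretization or on $\sigma$.

### 5.1. Unknown source

Let $F(u)=p$ solve
$$\Lambda p+G(p)=u, \tag{5.2}$$
where $G$ is monotone and $\ell$-Lipschitz. An example is the discretization of $\ell\max(p,0)$, for any $\ell>0$.

**Corollary 5.1.** *For $d\le3$, the bounds (4.1) and (4.2), and the bound on $\mathbb E\rho^2$ in Theorem 4.3, hold for (5.2) with constants depending only on $c_0$ and $\ell$.*

*Proof.* Take $A=\Lambda^{-1}$, $K=\ell\Lambda^{-1}$ and $g=-G/\ell$. Then $\|K\|_{\rm HS}^2\le\ell^2c_0^{-2}\sum_i i^{-4/3}$.

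Let $x=F(u)-F(u')$, $h=A(u-u')$ and $\gamma=G(F(u))-G(F(u'))$. Testing $\Lambda(x-h)=-\gamma$ against $x-h$ and using monotonicity gives
$$c_0|x-h|^2\le\langle\gamma,h-x\rangle\le\ell|x||h|.$$
Hence $L=2+\ell/c_0$ is valid. Apply (2.1). ∎

### 5.2. A fixed true source

Theorem 4.3 also gives guarantees when the truth is not drawn from the prior. As before, $\rho$ is computed after rescaling to unit noise.

**Proposition 5.2.** *In (5.2), let $d\le3$, $\sigma\le1$ and $\mu=\mathrm N(0,\Lambda^{-\alpha})$ with $\alpha\ge0$. Let $y=F(u^\dagger)+\sigma e$, where $|u_i^\dagger|\le c_1\lambda_i^{-\alpha/2}$ in the eigenbasis of $\Lambda$. Then Algorithm 1 satisfies*
$$\mathbb E\log\int\omega^2dq_{y-s}\le C(c_0,c_1,\ell).$$

*Proof.* Rescale to unit noise and work in the eigenbasis. The prior covariance of $w$ is $\Gamma=\operatorname{diag}(a_i^2)$, where
$$a_i^2=(\lambda_*/\lambda_i)^{2+\alpha},\qquad\lambda_*=\sigma^{-2/(2+\alpha)}\ge1.$$
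Put $B=\Sigma(\Sigma+\Gamma)^{-1}$. Under $q_z$, the residual $z-w$ has law $\mathrm N(Bz,B\Gamma)$.

Continue (3.1) for one more step. Write $w_j=Au_j$, $p^\dagger=F(u^\dagger)$, $p_{-1}=y$ and $\gamma_j=g(p^\dagger)-g(p_{j-1})$. Since $y-s_j=Au^\dagger+e+K\gamma_j$,
$$\xi_j:=y-s_j-w_j=e+BK\gamma_j+\chi_j,$$
where $\chi_j$ is $BAu^\dagger-(I-B)e$ plus an independent $\mathrm N(0,B\Gamma)$ vector. Its coordinates satisfy $\mathbb E\chi_{j,i}^2\le C\min(1,a_i^2)$. By (5.1), $\|\chi_j\|_2\le C\lambda_*^{d/4}$.

We have $p_j-p^\dagger=e-\Sigma^{-1}\xi_j$ and $\|\Sigma^{-1}BK\|\le1/4$. Therefore
$$\|\gamma_{j+1}\|_2\le\tfrac14\|\gamma_j\|_2+C\lambda_*^{d/4},\qquad\|\gamma_0\|_2\le\sqrt m,$$
so $\|\gamma_J\|_2\le C\lambda_*^{d/4}$. Considering $\lambda_i\le\lambda_*$ and $\lambda_i>\lambda_*$ separately gives $\|KBK\|\le C\lambda_*^{-2}$. Thus
$$\|K\xi_J\|_2\le C\|K\|_{\rm HS}+C\lambda_*^{d/4-2}\le C. \tag{5.3}$$

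Given $y$, the conditional mean of $s_{j+1}$ is a $\frac12$-contractive function of $s_j$ in $|\cdot|_\Sigma$, by (3.2). The fluctuation about that mean has $L^2$ norm at most $C$, by Lemma 2.2(2). Also $\|s_1-s_0\|_2\le C\|\xi_0\|_2\le C\sqrt m$. Consequently,
$$\|s_{J+1}-s_J\|_2\le C2^{-J}\sqrt m+C\le C. \tag{5.4}$$

Finally, put
$$\tilde w=p_J-Kg(p_J)=w_J+s_J-s_{J+1}+(I-\Sigma^{-1})\xi_J.$$
Since $A$ is invertible and (5.2) is uniquely solvable, $R(\tilde w)=s_{J+1}$. Equations (2.2), (5.3) and (5.4) now give $\|R(w_J)-s_J\|_2\le C$. Together with $y-F(u_J)=\xi_J-(R(w_J)-s_J)$, this shows that $\mathbb E\rho^2\le C$. Apply (4.3). ∎

### 5.3. Unknown potential

The Schrödinger model of [22] has an unknown coefficient and does not have the form of Assumption 2.1. It nevertheless admits a log-concave proposal with the same uniformity. In a finite difference discretization, let
$$(\Lambda+U)F(u)=f,\qquad U=\operatorname{diag}(u),\qquad u\in[0,\bar u]^m.$$
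We insert the data into the equation, as in equation-error estimation (compare [25]), and include the Jacobian with respect to the data:
$$\tilde q^{\,y}(du)\propto\det(\Lambda+U)\exp\Big(-\frac{|\Lambda^{-1}((\Lambda+U)y-f)|^2}{2\sigma^2}\Big)\mu(du).$$
The residual is affine in $u$ and $\log\det$ is concave. Hence $\tilde q^{\,y}$ is log-concave whenever $\mu$ is.

**Theorem 5.3.** *Let $\mu$ be any prior on $[0,\bar u]^m$, and let $y$ be drawn from the model. Put $D=\bar u\|\Lambda^{-1}\|_{\rm HS}$, $\kappa=\bar u/c_0$ and $\varepsilon=1/(4(2+\kappa)^2)$. Then $\omega=d\pi^y/d\tilde q^{\,y}$ satisfies*
$$\mathbb E\int\omega^{1+\varepsilon}d\tilde q^{\,y}\le e^{D^2}.$$
*The independence sampler with this proposal satisfies (4.2) with $r=0$. For $d\le3$, the bound is uniform in the mesh, the noise level and the prior.*

*Proof.* Let $T=I+\Lambda^{-1}U$. Let $P_u$ and $\tilde P_u$ be the densities of $F(u)+\sigma e$ and $F(u)+\sigma T^{-1}e$, and let $P,\tilde P$ be their prior averages. Then $\tilde q^{\,y}$ is the posterior for the likelihood $\tilde P_u$. At the true parameter,
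$$\omega=e^X\frac{\tilde P(y)}{P(y)},\qquad X=\tfrac12e^\top Me-\log\det T,\qquad M=T^\top T-I.$$
The eigenvalues $x_i$ of $\Lambda^{-1}U$ are nonnegative, and $\sum x_i^2\le\|\Lambda^{-1}U\|_{\rm HS}^2\le D^2$. Thus
$$\mathbb E[X\mid u]=\tfrac12\|\Lambda^{-1}U\|_{\rm HS}^2+\sum_i\big(x_i-\log(1+x_i)\big)\le D^2 .$$
Moreover, $\varepsilon\|M\|<1/4$ and $\|M\|_{\rm HS}\le(2+\kappa)D$. The chi-square moment generating function gives
$$\mathbb E e^{2\varepsilon X}\le\exp\big(2\varepsilon D^2+2\varepsilon^2(2+\kappa)^2D^2\big)\le e^{D^2}.$$
Jensen's inequality gives $\mathbb E(\tilde P(y)/P(y))^{2\varepsilon}\le1$. Cauchy–Schwarz now proves the moment bound. The proof of (4.2) uses only that bound. ∎

## 6. Example 2: parabolic PDEs

We infer the initial state of
$$\partial_tp+\Lambda p=\Lambda^\kappa G(p),\qquad p(0)=u,$$
from its trajectory on $[0,T]$. The map $G$ is $\ell$-Lipschitz and need not be monotone.

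The case $\kappa=0$ covers reaction–diffusion systems. The case $\kappa=1/2$ covers nonlinearities in divergence form with a Lipschitz flux. It includes the Burgers and Navier–Stokes equations with the flux cut off outside a bounded range of velocities; for the latter, $\Lambda$ is a spectral truncation of the Stokes operator. The cutoff has no effect if the computed velocities stay in that range on the support of the prior.

We discretize with $\tau\|\Lambda\|\le1$, $T=M\tau$ and
$$p_0=u,\qquad p_{j+1}=e^{-\tau\Lambda}\big(p_j+\tau\Lambda^\kappa G(p_j)\big).$$
The data space consists of trajectories $(p_j)_{j<M}$, with squared norm $\tau\sum_j|p_j|^2$.

**Corollary 6.1.** *For this model, $L$, $\|K\|$ and $r$ are bounded uniformly in $n$ and $\tau$. Moreover:*

1. *$D\le C$ if $\kappa=0$ and $d\le3$, or if $\kappa=1/2$ and $d=1$;*
2. *$D^2\le C\log(n+1)$ if $\kappa=1/2$ and $d=2$.*

*For every log-concave prior and every noise level, Algorithm 1 attains average error $\delta$ with $(2/\delta)^C$ nonlinear solves in case 1, and $((n+1)/\delta)^C$ in case 2.*

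*Proof.* The first part of Assumption 2.1 holds with $g(p)_i=G(p_i)/\ell$ and
$$(Au)_j=e^{-j\tau\Lambda}u,\qquad (K\gamma)_j=\ell\tau\sum_{i<j}\Lambda^\kappa e^{-(j-i)\tau\Lambda}\gamma_i .$$
The matrix $K$ is block diagonal over the eigenvectors of $\Lambda$. The block with eigenvalue $\lambda$ has norm at most $\ell\lambda^{\kappa-1}$ and squared Hilbert–Schmidt norm at most $\ell^2T\lambda^{2\kappa-1}/2$. By (5.1), only boundedly many blocks contribute to $r$, and each contributes a bounded amount.

In the weighted norm $(\tau\sum_je^{-2bj\tau}|p_j|^2)^{1/2}$ with $b=\max(2\ell,\ell^2)$, the map $g$ remains $1$-Lipschitz. The norm of $K$ is at most
$$\sup_{\lambda>0}\frac{\ell\lambda^\kappa}{\lambda+b}\le\frac12.$$
We may therefore take $L=2e^{bT}$.

To bound $D$, we may assume that $G$ is smooth. Indeed, mollification preserves $\ell$, the resulting maps $R$ converge uniformly, and bounds on their derivatives pass to the limit. Write $\nabla g=\mathcal G=\operatorname{diag}(\mathcal G_i)$, where $\|\mathcal G_i\|\le1$. Then
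$$\nabla R=(I-K\mathcal G)^{-1}K\mathcal G|_V,\qquad\|(I-K\mathcal G)^{-1}\|\le L.$$
For orthonormal eigenvectors $\phi_k$ of $\Lambda$, the trajectories $A\phi_k$ are orthogonal and satisfy $|A\phi_k|^2\ge(1-e^{-2c_0T})/(2\lambda_k)$. Hence
$$\|\nabla R\|_{\rm HS}\le C\|K\mathcal GA\Lambda^{1/2}\|_{\rm HS}.$$
If $\gamma$ is supported at the single time index $i$, summing a geometric series gives
$$|K\gamma|\le\ell\tau|\Lambda^{\kappa-1/2}\gamma_i|. \tag{6.1}$$

Suppose that $\kappa=0$. Sum (6.1) over $i$ and use Hölder's inequality for the Schatten norm $\|\cdot\|_{S_4}$:
$$\|K\mathcal GA\Lambda^{1/2}\|_{\rm HS}\le\ell\,\|\Lambda^{-1/2}\|_{S_4}\;\tau\sum_{i<M}\|\Lambda^{1/2}e^{-i\tau\Lambda}\|_{S_4}.$$
Since $\tau\|\Lambda\|\le1$,
$$\|\Lambda^{1/2}e^{-i\tau\Lambda}\|_{S_4}\le C\big((i+1)\tau\big)^{-9/10}\|\Lambda^{-2/5}\|_{S_4}.$$
The time sum is bounded, and both negative powers of $\Lambda$ have bounded $S_4$ norm for $d\le3$.

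Suppose that $\kappa=1/2$. Applying (6.1) to each column gives
$$|K\mathcal GA\Lambda^{1/2}\phi_k|\le\ell\tau\sum_{i\ge0}\lambda_k^{1/2}e^{-i\tau\lambda_k}\le C\lambda_k^{-1/2}.$$
Thus $D^2\le C\sum_{k\le n}\lambda_k^{-1}$. The conclusions follow from (5.1) and Theorem 4.2. ∎

## 7. Discussion

For semilinear models with bounded $L$, $\|K\|$, $r$ and $D$, nonlinear posterior sampling reduces to linear posterior sampling. After $O(\log m)$ preliminary linear draws, each sample of fixed accuracy costs a bounded number of linear draws and nonlinear solves. This establishes, for a modified proposal, the simultaneous robustness to dimension and noise observed in [5]. It also extends that robustness to arbitrarily many observations and to all log-concave priors.

The results have several limits. The constants are exponential in $r+D^2$, and $\varepsilon$ decreases with the strength of the nonlinearity. Our lower bound is only quadratic in $D$ and concerns derivative-free methods. The general a priori guarantee averages over data from the model; a fixed data set is covered by the certificate (4.3), and a fixed truth by Proposition 5.2 in the elliptic Gaussian case. We count draws from log-concave proposals, whose own cost depends on the prior and the discretization.

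Assumption 2.1 also requires the nonlinear term to be a Lipschitz function of the observed state. It gives no uniform bound for the sparse-sensor conductivity problems computed in [5]. Extending the approach to coefficients in the principal part of the equation remains open.

## References

1. S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart, *Importance sampling: intrinsic dimension and computational cost*, Statist. Sci. 32 (2017).
2. A. Azouani, E. Olson and E. S. Titi, *Continuous data assimilation using general interpolant observables*, J. Nonlinear Sci. 24 (2014).
3. D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.
4. A. S. Bandeira, A. Maillard, R. Nickl and S. Wang, *On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions*, Phil. Trans. R. Soc. A 381 (2023).
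5. J. M. Bardsley, T. Cui, Y. M. Marzouk and Z. Wang, *Scalable optimization-based sampling on function space*, SIAM J. Sci. Comput. 42 (2020); arXiv:1903.00870.
6. J. M. Bardsley, A. Solonen, H. Haario and M. Laine, *Randomize-then-optimize: a method for sampling from posterior distributions in nonlinear inverse problems*, SIAM J. Sci. Comput. 36 (2014).
7. S. G. Bobkov and F. Götze, *Exponential integrability and transportation cost related to logarithmic Sobolev inequalities*, J. Funct. Anal. 163 (1999).
8. S. G. Bobkov and M. Ledoux, *From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities*, Geom. Funct. Anal. 10 (2000).
9. J. Bohr and R. Nickl, *On log-concave approximations of high-dimensional posterior measures and stability properties in non-linear inverse problems*, Ann. Inst. Henri Poincaré Probab. Stat. 60 (2024).
10. C. E. A. Brett, K. F. Lam, K. J. H. Law, D. S. McCormick, M. R. Scott and A. M. Stuart, *Accuracy and stability of filters for dissipative PDEs*, Physica D 245 (2013).
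11. D. Calvetti, M. Dunlop, E. Somersalo and A. M. Stuart, *Iterative updating of model error for Bayesian inversion*, Inverse Problems 34 (2018).
12. S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, *Query lower bounds for log-concave sampling*, FOCS 2023.
13. S. L. Cotter, G. O. Roberts, A. M. Stuart and D. White, *MCMC methods for functions: modifying old algorithms to make them faster*, Statist. Sci. 28 (2013).
14. G. Deligiannidis, P. E. Jacob, E. M. Khribch and G. Wang, *On importance sampling and independent Metropolis–Hastings with an unbounded weight function*, preprint, 2024.
15. M. Hairer, A. M. Stuart and S. J. Vollmer, *Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions*, Ann. Appl. Probab. 24 (2014).
16. M. Hanke, A. Neubauer and O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math. 72 (1995).
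17. T. Helin and R. Kretschmann, *Non-asymptotic error estimates for the Laplace approximation in Bayesian inverse problems*, Numer. Math. 150 (2022).
18. A. Jambhale, *Posterior consistency under dependent errors in non-linear inverse problems with applications to time evolution equations*, arXiv:2610.07240.
19. J. Kaipio and E. Somersalo, *Statistical inverse problems: discretization, model reduction and inverse crimes*, J. Comput. Appl. Math. 198 (2007).
20. G. Koers, B. Szabó and A. van der Vaart, *Linear methods for non-linear inverse problems*, preprint, 2024.
21. L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms 30 (2007).
22. R. Nickl and S. Wang, *On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms*, J. Eur. Math. Soc. 26 (2024).
23. C. Schillings, B. Sprungk and P. Wacker, *On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems*, Numer. Math. 145 (2020).
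24. R. Vence-Nogueira, *The dimension-free query complexity of exact Gaussian tilting*, arXiv:2612.35381.
25. S. Wang, *Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability*, arXiv:2601.09007.
26. O. Zahm, T. Cui, K. Law, A. Spantini and Y. Marzouk, *Certified dimension reduction in nonlinear Bayesian inverse problems*, Math. Comp. 91 (2022).
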